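# ADMISSIBLE MULTIPLIER CONES IN MULTIOBJECTIVE DYNAMIC OPTIMIZATION: CHARACTERIZATION AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiobjective control of sub-Lipschitzian differential inclusions, necessary conditions place the multiplier of the objective in a cone built from the preference. We determine all closed cones that can play this role when the preference is monotone or has open level sets. They are exactly the cones generated, in a precise sense, by Lipschitz utility functions. The sufficiency part holds for every irreflexive preference. A smallest cone need not exist, and some valid cones do not come from closed subsets of the level set. Finally, for one fixed piecewise linear, nonmonotone utility function, it is undecidable whether a given finite union of rational polyhedral cones is valid.

**Key words.** multiobjective optimal control, preference, transversality condition, differential inclusions, Perron's method, undecidability

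**AMS subject classifications.** 49K21, 90C29, 49J52, 03D35

## 1. Introduction.

The subject of this paper is the problem

$$
\text{(P)}\qquad \min f(x(a),x(b)),\qquad (x(a),x(b))\in S,\qquad \dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[a,b].
$$

Here $f$ maps $\mathbb R^n\times\mathbb R^n$ into $\mathbb R^m$, and the minimum refers to a *preference* $\prec$, that is, an irreflexive relation on $\mathbb R^m$. Its level sets are $\mathcal L(r)=\{y:y\prec r\}$. Pareto and lexicographic orders, majority voting among criteria, and utility functions all define preferences.

First-order conditions for (P) have a common form. Apart from the abnormal case, a solution with value $r$ is an extremal for a scalar cost $\langle\omega,f\rangle$, where $\omega\neq0$ lies in a cone $W$ that depends only on $\prec$ and $r$. We call $W$ *admissible* when this is true for all problems (P) satisfying the standard hypotheses of section 2. The smaller the cone, the stronger the condition.

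Zhu [24] used the limiting normal cone $N(\operatorname{cl}\mathcal L(r);r)$ under three regularity assumptions. Bellaassali and Jourani [4] showed that one of them fails for the utility $|y_1|-|y_2|$. They removed it by passing to the larger cone

$$
\tilde N(r)=\limsup_{y,y'\to r}N(\operatorname{cl}\mathcal L(y);y'),\tag{1}
$$

and they observed that the lexicographic order violates the remaining assumptions. Related conditions appear in [14], [17], and [18]. For static problems, the assumptions on the preference were weakened in [3] and, through an extremal principle for families of sets, in [9] and [10]. Sussmann [21] and Bressan [5] studied which of several particular cones may be used for a target set.

The results on preferences just cited prove that certain cones are admissible, typically by separating the attainable values from closed subsets of $\mathcal L(r)$ that approach $r$. They do not say whether other admissible cones exist, or whether there is a best one. We answer these questions.

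Theorem 3.1 gives necessary conditions for an arbitrary preference. Its cones come from auxiliary utility functions whose subgradients matter only at points that are *not* preferred to $r$. Theorem 3.2 shows that there are no other admissible cones if the preference is monotone or its level set is open. No transitivity or completeness is assumed. Thus, in these cases, every multiplier rule of the above form is a consequence of scalar optimization, even when no utility function represents the preference. The characterization yields new rules already for the example of [4].

Theorem 3.3 explains why the answer is not a formula like (1): for a fixed piecewise linear utility satisfying the assumptions of [4], admissibility is undecidable. Consequently, no effective list of semialgebraic normal cone constructions implies all valid rules. To our knowledge, neither a converse such as Theorem 3.2 nor an obstruction such as Theorem 3.3 was known.

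Several tools are borrowed. The proof of Theorem 3.1 follows the usual pattern based on Ekeland's principle [11]. Theorem 3.2 uses Ishii's form of Perron's method [13], and the maximal subsolutions that occur are akin to the discriminating kernels of [6]. The simulation of machines by piecewise constant flows goes back to [2], and the effect of small perturbations on it to [1].

Section 2 collects the tools. Section 3 states the results and derives their consequences. The three theorems are proved in sections 4–6.

## 2. Background.

We write $\hat N$ and $N$ for the Fréchet and limiting normal cones, and $\hat\partial$, $\partial$, $\partial^\infty$ for the Fréchet, limiting, and singular subdifferentials [20]. The *supergradients* of $v$ at $y$ are the elements of $-\hat\partial(-v)(y)$. The closed unit ball is $\mathbb B$. Cones contain $0$ and need not be convex. For a closed cone $A$ we have $\hat N(A;y)\subset N(A;0)$ for all $y\in A$.

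An arc is an element of $W^{1,1}$, normed by $\|x\|=|x(a)|+\int_a^b|\dot x|\,dt$. A feasible arc $z$ is a *local solution* of (P) if no feasible arc $x$ near $z$ in this norm satisfies $f(x(a),x(b))\prec f(z(a),z(b))$. We use the following hypothesis at $z$.

**(H)** The set $S$ is closed and $f$ is Lipschitzian near $(z(a),z(b))$. The mapping $F$ is Lebesgue–Borel measurable with nonempty values, and each $F(t,\cdot)$ has closed graph. Moreover, $F$ is sub-Lipschitzian [15]: there are $\varepsilon_0>0$, $\beta\ge0$, and an integrable $k\geq 0$ such that

$$
F(t,x')\cap(\dot z(t)+R\mathbb B)\subset F(t,x)+(k(t)+\beta R)|x-x'|\mathbb B\tag{2}
$$

for almost all $t$, all $R\ge0$, and all $x,x'\in z(t)+\varepsilon_0\mathbb B$.

Put $N_t(x,v)=N(\operatorname{Gr}F(t,\cdot);(x,v))$. By the coderivative estimate for pseudo-Lipschitzian mappings [4, Lemma 2.1], if $|x-z(t)|<\varepsilon_0$, then

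$$
(q,p)\in N_t(x,v)\ \Longrightarrow\ |q|\le(k(t)+\beta|v-\dot z(t)|)\,|p|.\tag{3}
$$

The necessary conditions concern a vector $\omega\in\mathbb R^m$ and an arc $p$:

$$
\dot p(t)\in\operatorname{co}\{q:(q,p(t))\in N_t(z(t),\dot z(t))\}\quad\text{a.e.},\tag{4}
$$

$$
(p(a),-p(b))\in\partial\langle\omega,f\rangle(z(a),z(b))+N(S;(z(a),z(b))),\tag{5}
$$

$$
\langle p(t),\dot z(t)\rangle=\max_{v\in F(t,z(t))}\langle p(t),v\rangle\quad\text{a.e.}\tag{6}
$$

For convex-valued $F$ they lead to the Hamiltonian inclusion by dualization [12], [19], as in [4]. We rely on the scalar case.

**THEOREM 2.1** (see [12, Theorem 1], [23, Theorem 7.4.1]). *Let $m=1$ with the usual order, and let $z$ be a local solution of* (P) *satisfying* (H). *Then* (4)–(6) *hold for some $\omega\ge0$ and some arc $p$ with $(\omega,p)\ne0$.*

Let $h:\mathbb R^m\to[0,\infty)$ be continuous and positively homogeneous. For $c\geq 0$, let $\mathcal S(c)$ be the set of upper semicontinuous (u.s.c.) functions $v:\mathbb R^m\to[0,1]$ such that $h(\zeta)\le c$ for every supergradient $\zeta$ of $v$ at every point. These are the viscosity subsolutions of $h(\nabla v)\le c$ with values in $[0,1]$.

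**LEMMA 2.1** (see [8, Lemmas 4.2 and 6.1]).

(i) *The u.s.c. envelope of the supremum of a nonempty subfamily of $\mathcal S(c)$ belongs to $\mathcal S(c)$.*

(ii) *If $v_j\in\mathcal S(c_j)$ decreases pointwise to $v$ and $c_j\to c$, then $v\in\mathcal S(c)$.*

The next lemma is a classical invariance criterion. Its short proof is recalled in the appendix.

**LEMMA 2.2.** *Let $A$ be closed and $U$ open in $\mathbb R^m$. Suppose that a vector $v$ satisfies $\langle\zeta,v\rangle\le0$ for all $\zeta\in\hat N(A;y')$ and $y'\in A\cap U$. If $y\in A$ and $y+sv\in U$ for $0\le s<T$, then $y+Tv\in A$.*

## 3. The main results.

Fix a preference $\prec$, a point $r\in\mathbb R^m$, and a closed cone $W\subset\mathbb R^m$.

**DEFINITION 3.1.** *The cone $W$ is* admissible *at $r$ if the following holds for every problem* (P), *in any dimension $n$. Whenever $z$ is a local solution satisfying* (H) *and $f(z(a),z(b))=r$, there are $\omega\in W$ and an arc $p$, with $(\omega,p)\neq0$, satisfying* (4)–(6).

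**DEFINITION 3.2.** *The cone $W$ is* generated by utilities *at $r$ if for every $\varepsilon>0$ there are $\rho\in(0,\varepsilon]$ and a Lipschitz function $u:\mathbb R^m\to\mathbb R$ with the following property. Every $y\notin\mathcal L(r)$ with $|y-r|\le\rho$ and $u(y)\le u(r)$ satisfies*

(U1) $u(y)\ge u(r)-\varepsilon\rho$;

(U2) $|\zeta|\ge1$ *and* $d(\zeta,W)\le\varepsilon|\zeta|$ *for all* $\zeta\in\partial u(y)$.

Condition (U1) says that, near $r$, a decrease of $u$ by more than $\varepsilon\rho$ is a true improvement. Condition (U2) restricts marginal utilities only where no improvement has occurred.

**THEOREM 3.1.** *For every preference, a closed cone generated by utilities at $r$ is admissible at $r$.*

For the converse we assume:

**(D)** There is $\bar e\in\mathbb R^m$ such that $y+s\bar e\in\operatorname{int}\mathcal L(r)$ for all $y\in\mathcal L(r)$ and $s>0$.

This holds with $\bar e=0$ if $\mathcal L(r)$ is open. It holds with $\bar e=(-1,\dots,-1)$ if $\prec$ is *monotone*, meaning that $y\prec r$ and $y_i'<y_i$ for all $i$ imply $y'\prec r$. Thus (D) covers continuous utilities, the Pareto and lexicographic orders, and majority voting.

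Define

$$
h_\varepsilon(\zeta)=\max\{0,\ |\zeta|-\varepsilon^{-1}d(\zeta,W)\}.
$$

Then $h_\varepsilon(\zeta)=|\zeta|$ on $W$, and $h_\varepsilon(\zeta)\ge1$ implies both inequalities in (U2). From now on, $\mathcal S(c)$ refers to $h=h_\varepsilon$.

**THEOREM 3.2.** *Under* (D), *the following are equivalent.*

(a) *$W$ is admissible at $r$.*

(b) *Let $X\subset\mathbb R^{m+1}$ be closed and $g:\mathbb R^{m+1}\to\mathbb R^m$ be $C^1$. Let $\bar x\in X$ satisfy $g(\bar x)=r$ and $g(x)\not\prec r$ for all $x\in X$ near $\bar x$. Then $-\nabla g(\bar x)^T\omega\in N(X;\bar x)$ for some nonzero $\omega\in W$.*

(c) *For every $\varepsilon>0$, each $v\in\mathcal S(1)$ that vanishes on $\operatorname{int}\mathcal L(r)$ also vanishes at $r$.*

(d) *$W$ is generated by utilities at $r$.*

In particular, under (D), every rule valid for the static problems in (b) is valid for all sub-Lipschitzian differential inclusions.

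The preference of a utility function $u$ is defined by $y\prec y'$ if and only if $u(y)<u(y')$. Following [4], a preference is *regular* if $y\in\operatorname{cl}\mathcal L(y)$ for all $y$, and $\operatorname{cl}\mathcal L(y)\subset\mathcal L(y')$ whenever $y\prec y'$.

**THEOREM 3.3.** *There exist an integer $m$, a continuous piecewise linear function $u$ on $\mathbb R^m$, and cones $W_\nu\subset\mathbb R^m$, $\nu\in\mathbb N$, such that:*

(i) *the preference of $u$ is regular and $\inf_y d(0,\partial u(y))>0$;*

(ii) *$W_\nu$ is a finite union of rational polyhedral cones, computable from $\nu$;*

(iii) *the set of $\nu$ for which $W_\nu$ is admissible at $0$ is not recursively enumerable.*

*In particular, no algorithm decides admissibility for this preference.*

We first recover the cones obtained from subsets of the level set.

**COROLLARY 3.1.** *Let $C_j\subset\mathcal L(r)$ be closed sets with $d(r,C_j)\to0$. Then*

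$$
W=\limsup_{j\to\infty,\ c\to r}N(C_j;c)
$$

*is admissible at $r$.*

*Proof.* Let $\varepsilon\in(0,1]$. There is $\rho\in(0,\varepsilon]$ such that, for all large $j$, the unit normals to $C_j$ at points of $r+2\rho\mathbb B$ lie within $\varepsilon$ of $W$. Choose such a $j$ with $d(r,C_j)\le\varepsilon\rho$, and put $u=d(\cdot,C_j)$. Condition (U1) is clear. A point $y$ as in Definition 3.2 is outside $C_j$, so $\partial u(y)$ consists of unit normals at nearest points of $C_j$ [20, Example 8.53]. These points lie in $r+2\rho\mathbb B$, which gives (U2). Theorem 3.1 applies. ∎

For a regular preference, take $C_j=\operatorname{cl}\mathcal L(\theta_j)$ with $\theta_j\prec r$ and $\theta_j\to r$. This gives a subcone of (1), and hence the Euler–Lagrange conditions of [4]. For a monotone preference with $r\in\operatorname{cl}\mathcal L(r)$, take $C_j=\operatorname{cl}\mathcal L(r)-j^{-1}(1,\dots,1)$. This gives Zhu's cone without his regularity assumptions; compare [3] for static problems.

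**COROLLARY 3.2.** *Put $\hat N_r=\hat N(\mathcal L(r)\cup\{r\};r)$.*

(i) *Every admissible cone contains $\hat N_r$.*

(ii) *Under* (D), *$\hat N_r$ is the intersection of all admissible cones. Hence a smallest admissible cone exists if and only if $\hat N_r$ is admissible.*

(iii) *If $\mathcal L(r)$ is convex and $r\in\operatorname{cl}\mathcal L(r)$, then $W$ is admissible if and only if $W\supset N(\operatorname{cl}\mathcal L(r);r)$.*

*Proof.* (i) Let $0\ne w\in\hat N_r$. By [20, Theorem 6.11], there is a $C^1$ function $\psi$ with $\nabla\psi(r)=w$ and $\psi<\psi(r)$ on $\mathcal L(r)$. The set $X=\{\psi\ge\psi(r)\}$ misses $\mathcal L(r)$, and $-N(X;r)=\mathbb R_+w$. Apply admissibility to the static problem on $X$ with the identity as objective (see section 5, Part 1).

(ii) Let $w\notin\hat N_r$. There are $\gamma>0$ and $y_j\in\mathcal L(r)$ tending to $r$ such that $d_j=(y_j-r)/|y_j-r|$ satisfies $\langle w,d_j\rangle>\gamma$. By (D), we may take $y_j\in\operatorname{int}\mathcal L(r)$. Let $W$ be the closure of $\bigcup_j\{\zeta:\langle\zeta,d_j\rangle\le0\}$. Then $w\notin W$.

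Let $v$ be as in (c). Its supergradients in $W$ have norm at most $1$, so all its supergradients satisfy $\langle\zeta,d_j\rangle\ge-1$. The mean value inequality [7, Chapter 3] gives $v(r)\le v(y_j)+|y_j-r|=|y_j-r|$. Thus $v(r)=0$, and $W$ is admissible.

(iii) Necessity follows from (i). For sufficiency, take $\theta$ in the relative interior of $\mathcal L(r)$ and apply Corollary 3.1 to $C_j=(1-j^{-1})\operatorname{cl}\mathcal L(r)+j^{-1}\theta$. ∎

*Example* 1 (lexicographic order). Here $\mathcal L(r)$ is convex with closure $\{y_1\le r_1\}$. A closed cone is therefore admissible exactly when it contains $(1,0,\dots,0)$. No rule of the form in Definition 3.1 can force a nonzero weight on an objective of lower priority.

For conical level sets, the characterization becomes geometric.

**COROLLARY 3.3.** *Let $\mathcal L(0)$ be open and invariant under multiplication by positive scalars. Then $W$ fails to be admissible at $0$ if and only if there is a closed cone $A$ with*

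$$
A\cap\mathcal L(0)=\emptyset,\qquad W\cap(-N(A;0))=\{0\}.\tag{7}
$$

*Proof.* If $A$ exists, the static problem on $A$ with the identity as objective violates the rule.

Conversely, suppose that $W$ is not admissible. Theorem 3.2 gives $\varepsilon>0$ and $v\in\mathcal S(1)$, vanishing on $\mathcal L(0)$, with $\tau=v(0)>0$. We have $v(s\,\cdot)\in\mathcal S(s)$ for $s>0$. The u.s.c. envelopes of $\sup_{0<s\le1/j}v(s\,\cdot)$ decrease to

$$
\bar v(y)=\limsup_{s\downarrow0,\ y'\to y}v(sy'),
$$

so $\bar v\in\mathcal S(0)$ by Lemma 2.1. This function vanishes on $\mathcal L(0)$, is invariant under positive dilations, and satisfies $\bar v\le\tau=\bar v(0)$. Hence $A=\{\bar v=\tau\}$ is a closed cone missing $\mathcal L(0)$.

The functions $\max\{0,1+j(\bar v-\tau)\}$ belong to $\mathcal S(0)$ and decrease to the characteristic function of $A$, which therefore belongs to $\mathcal S(0)$. Its supergradients at $y\in A$ include $-\hat N(A;y)$. Thus $h_\varepsilon$ vanishes on $-N(A;0)$, and (7) follows. ∎

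*Example* 2 (the example of [4]). Let $u(y)=|y_1|-|y_2|$ and $r=0$. The cone (1) is $W^+\cup W^-$, where $W^\pm=\{|w_1|\le\pm w_2\}$. The level set consists of two open sectors. Applying Corollary 3.1 to translates of their closures shows that $W^+$ and $W^-$ are each admissible. They meet only at $0$, so there is no smallest admissible cone.

We claim that

$$
W^0=\{0\le w_1\le|w_2|\}\cup\mathbb R_+(-1,0)
$$

is also admissible. Let $A\subset\{|y_2|\le|y_1|\}$ be a closed cone. If $A\subset\{y_1\le0\}$, then $(-1,0)\in-N(A;0)$. Otherwise let $s_-\le s_+$ be the extreme slopes of the rays in $A\cap\{y_1>0\}$. Both $(s_+,-1)$ and $(-s_-,1)$ belong to $-N(A;0)$, and at least one belongs to $W^0$. Corollary 3.3 proves the claim.

This rule does not follow from Corollary 3.1. Indeed, infinitely many $C_j$ have points tending to $0$ in one sector, say $K=\{y_2<-|y_1|\}$. The set $C_j\cap K$ is closed, and it is open in $C_j$. Each $w\in\operatorname{int}W^+$ attains its maximum on this set at a point tending to $0$. So every cone in Corollary 3.1 contains $W^+$ or $W^-$, whereas $W^0$ contains neither.

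For instance, take $X=\{y_1\le2|y_2|\}$ with the identity as objective. The multipliers at $0$ form the two rays through $(-1,\pm2)$. This nonoptimal point passes every test supplied by Corollary 3.1, and $W^0$ rejects it.

A *semialgebraic family* will mean a family of cones, indexed by finitely many real parameters, that is defined by a first-order formula over the ordered field $\mathbb R$ with rational coefficients. For rational piecewise linear data, the Fréchet, limiting, and Clarke normal cones and the cone (1) are all so defined.

**COROLLARY 3.4.** *For the preference of Theorem* 3.3, *consider any recursively enumerable list of semialgebraic families of cones admissible at $0$. Then some admissible $W_\nu$ contains none of the listed cones.*

*Proof.* By Tarski's theorem [22], one can decide whether $W_\nu$ contains a member of a given family. So the set of $\nu$ for which $W_\nu$ contains a listed cone is recursively enumerable. For all these $\nu$, the cone $W_\nu$ is admissible. By Theorem 3.3(iii), they cannot be all the admissible indices. ∎

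*Remark* 3.1. Admissibility refers to all problems satisfying (H). For a narrower class, such as smooth control systems, more cones may be valid. The preference in Theorem 3.3 is not monotone, and we do not know whether it can be chosen monotone.

## 4. Proof of Theorem 3.1.

Let $z$ be as in Definition 3.1, and put $J(x)=f(x(a),x(b))$. Choose $K\ge1$ and a closed ball about $z$ in $W^{1,1}$ on which $J$ is $K$-Lipschitzian and no feasible arc has value in $\mathcal L(r)$. Let $\rho_j,u_j$ be given by Definition 3.2 for $\varepsilon=1/j$. Throughout, $j$ is large.

*Step* 1 (*Ekeland's principle*). Let $X_j$ be the set of feasible arcs with $\|x-z\|\le\rho_j/K$. It is closed, since $S$ and the graphs of $F(t,\cdot)$ are closed. For $x\in X_j$ we have $J(x)\notin\mathcal L(r)$ and $|J(x)-r|\le\rho_j$. By (U1),

$$
u_j(J(x))\ge u_j(J(z))-\rho_j/j\qquad(x\in X_j).
$$

Put $s_j=2K/j$. Ekeland's principle gives $z_j\in X_j$ such that $\|z_j-z\|\le\rho_j/(2K)$, $u_j(J(z_j))\le u_j(r)$, and $z_j$ minimizes

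$$
u_j(J(x))+s_j\|x-z_j\|
$$

on $X_j$. Thus $z_j$ is a local minimizer among all feasible arcs, and (U2) applies at $y_j=J(z_j)$.

*Step* 2 (*the scalar conditions*). Add a state $\theta$ with $\theta(a)=0$ and $\dot\theta=|\dot x-\dot z_j|$. Then $(z_j,0)$ is a local minimizer of

$$
u_j(J(x))+s_j|x(a)-z_j(a)|+s_j\theta(b).
$$

The enlarged inclusion satisfies (H); see the appendix, where its normals are also estimated. Theorem 2.1 gives a cost multiplier $\lambda_j\ge0$ and an adjoint arc whose last component is the constant $-\lambda_js_j$. If $p_j$ denotes the remaining components, then $(\lambda_j,p_j)\ne0$.

By the sum rule and the chain rule [20, Theorem 10.49], there is $\zeta_j\in\partial u_j(y_j)$ such that, with $\omega_j=\lambda_j\zeta_j$,

$$
(p_j(a),-p_j(b))\in\partial\langle\omega_j,f\rangle(z_j(a),z_j(b))+N(S;(z_j(a),z_j(b)))+\lambda_js_j\mathbb B.\tag{8}
$$

Since $|\zeta_j|\ge1$, we may normalize so that $|\omega_j|+\max_t|p_j(t)|=1$, and then $\lambda_j\le1$. The other two conditions give, for almost all $t$,

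$$
\dot p_j(t)\in\operatorname{co}\Gamma_j(t),\tag{9}
$$

$$
\langle p_j(t),v-\dot z_j(t)\rangle\le s_j|v-\dot z_j(t)|\qquad(v\in F(t,z_j(t))),\tag{10}
$$

where

$$
\Gamma_j(t)=\{q:(q,p')\in N_t(z_j(t),\dot z_j(t))\text{ for some }p'\in p_j(t)+s_j\mathbb B\}.
$$

*Step* 3 (*passage to the limit*). By (3), the elements of $\Gamma_j(t)$ have norm at most

$$
(1+s_j)\big(k(t)+\beta|\dot z_j(t)-\dot z(t)|\big).
$$

These functions converge in $L^1$, so the $\dot p_j$ are uniformly integrable. Along a subsequence, $p_j\to p$ uniformly, $\dot p_j\to\dot p$ weakly in $L^1$, $\dot z_j\to\dot z$ almost everywhere, and $\omega_j\to\omega$. The normalization gives $(\omega,p)\ne0$. By (U2), $d(\omega_j,W)\le1/j$, so $\omega\in W$.

For almost every $t$, the sets $\Gamma_j(t)$ are bounded uniformly in $j$. Their cluster points belong to the compact set

$$
\Gamma(t)=\{q:(q,p(t))\in N_t(z(t),\dot z(t))\}.
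$$

Hence, for each $\eta>0$, we eventually have $\dot p_j(t)\in\operatorname{co}\Gamma(t)+\eta\mathbb B$. Mazur's lemma yields (4).

In (8), replacing $\omega_j$ by $\omega$ causes an error of order $|\omega_j-\omega|$. The subgradients involved are bounded, and the limiting constructions have closed graphs, so (5) follows. Finally, by (2), each $v\in F(t,z(t))$ is a limit of points $v_j\in F(t,z_j(t))$. Thus (10) gives (6). ∎

## 5. Proof of Theorem 3.2.

Theorem 3.1 gives (d) ⇒ (a). We prove the other three implications of the cycle. Put $O=\operatorname{int}\mathcal L(r)$, and note that $r\notin O$.

**Part 1** ((a) ⇒ (b)). Given a closed set $X\subset\mathbb R^n$ and a $C^1$ mapping $g$, take

$$
F\equiv\{0\},\qquad S=X\times\mathbb R^n,\qquad f(x,x')=g(x').
$$

The constant arc $\bar x$ is a local solution satisfying (H). Condition (4) makes $p$ constant, and (5) becomes $p=-\nabla g(\bar x)^T\omega\in N(X;\bar x)$. In particular, $(\omega,p)\ne0$ means $\omega\ne0$. This part does not use (D).

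**Part 2** ((b) ⇒ (c)). Suppose that $v\in\mathcal S(1)$ vanishes on $O$ and $v(r)>0$. Put

$$
X=\operatorname{epi}(-v),\qquad\bar x=(r,-v(r)),\qquad g(x)=y-|x-\bar x|^2\bar e\quad\text{for }x=(y,s).
$$

Let $x\in X\setminus\{\bar x\}$ with $g(x)\prec r$. Then $y\in O$ by (D), so $s\ge-v(y)=0$. This is impossible near $\bar x$.

Therefore (b) gives a nonzero $\omega\in W$ with $(-\omega,0)\in N(X;\bar x)$. By [20, Theorem 8.9], $-\omega\in\partial^\infty(-v)(r)$. Thus $\omega=\lim\lambda_j\zeta_j$, where $\lambda_j\downarrow0$ and the $\zeta_j$ are supergradients of $v$. It follows that

$$
|\omega|=h_\varepsilon(\omega)=\lim\lambda_jh_\varepsilon(\zeta_j)=0,
$$

a contradiction.

**Part 3** ((c) ⇒ (d)). Fix $\varepsilon\in(0,1)$; it suffices to consider these values.

*Step* 1 (*maximal subsolutions*). For $\delta>0$, put $O_\delta=\{y:d(y,\mathbb R^m\setminus O)>\delta\}$. Let $v_\delta$ be the supremum of all $v\in\mathcal S(1)$ vanishing on $O_\delta$. The zero function is among them. Since $O_\delta$ is open, Lemma 2.1(i) shows that $v_\delta$ is itself a member of this family.

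As $\delta\downarrow0$, the functions $v_\delta$ decrease to an element of $\mathcal S(1)$ that vanishes on $O$. By (c), we can fix $\delta$ with $v_\delta(r)<\varepsilon^2$. Let $\varphi$ be the lower semicontinuous envelope of $v_\delta$.

*Step* 2 (*the reverse inequality*). Suppose that $d(x,\mathbb R^m\setminus O)<\delta$, $\varphi(x)<1$, and, for some $\zeta$ and $\kappa>0$,

$$
\varphi(x')\ge\psi(x'):=\varphi(x)+\langle\zeta,x'-x\rangle-\kappa|x'-x|^2\qquad(x'\in\mathbb R^m).\tag{11}
$$

We claim that $h_\varepsilon(\zeta)\ge1$.

Assume otherwise, and put $\psi_\eta=\psi-|\cdot-x|^2+\eta^2$. For small $\eta>0$, the ball $x+\eta\mathbb B$ misses $O_\delta$, and on it $\psi_\eta\le1$ and $h_\varepsilon(\nabla\psi_\eta)\le1$. Outside this ball, $\psi_\eta\le\psi\le v_\delta$.

A supergradient of $\max\{v_\delta,\psi_\eta\}$ at a point is a supergradient of each function attaining the maximum there. Hence this maximum belongs to $\mathcal S(1)$, and it vanishes on $O_\delta$. By maximality, $\psi_\eta\le v_\delta$ everywhere. Since $\psi_\eta$ is continuous, $\psi_\eta\le\varphi$. But $\psi_\eta(x)=\varphi(x)+\eta^2$, which proves the claim.

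*Step* 3 (*the utility function*). Choose $\kappa>\delta^{-2}$ and define

$$
u(y)=\min_x\{\varphi(x)+\kappa|x-y|^2\}.
$$

Then $0\le u\le\varphi\le1$. Every minimizer satisfies $|x-y|\le\kappa^{-1/2}<\delta$, so $u$ is Lipschitzian.

If $x$ is a minimizer for $y$, the function $\varphi(x)+\kappa|x-\cdot|^2$ majorizes $u$ and agrees with it at $y$. Thus any Fréchet subgradient of $u$ at $y$ equals $2\kappa(y-x)$. The minimizer mapping is locally bounded and has closed graph. Consequently, every $\zeta\in\partial u(y)$ has the form $2\kappa(y-x)$ for some minimizer $x$. For this pair $(x,\zeta)$, minimality is exactly (11).

Now let $y\notin\mathcal L(r)$ and $u(y)\le u(r)$. For $\zeta$ and $x$ as above,

$$
d(x,\mathbb R^m\setminus O)\le|x-y|<\delta,\qquad\varphi(x)\le u(y)\le u(r)<\varepsilon^2<1.
$$

Step 2 gives $h_\varepsilon(\zeta)\ge1$, and hence (U2). Also $u(y)\ge0>u(r)-\varepsilon^2$, which is (U1) with $\rho=\varepsilon$. ∎

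## 6. Proof of Theorem 3.3.

We construct a fixed closed cone $Z$ and take its complement as $\mathcal L(0)$. The cones $W_\nu$ will force any $A\subset Z$ satisfying (7) to follow a computation. They will also force a small drift at each step, which can be accommodated only if the computation is finite.

**Part 1** (the construction).

*Step* 1 (*the machine*). There is a deterministic machine with finitely many counters $x_1,\dots,x_\ell$ whose set $\mathcal K\subset\mathbb N$ of halting inputs is recursively enumerable but not recursive [16]. Represent it by a finite directed graph $(Q,E)$ with initial node $q_0$ and halting node $q_h\ne q_0$.

Each edge $e$ adds an integer vector $d_e$ to the counters. No edge leaves $q_h$. Every other node has either one outgoing edge without a test, or two outgoing edges with $d_e=0$ and complementary tests $2x_i\le1$ and $2x_i\ge1$.

The counters start at zero. No edge enters $q_0$, and the single edge leaving it loads the input $\nu$. Its vector $d_e$ is the only datum depending on $\nu$. By inserting idle nodes, we arrange that there are no loops and that at most one edge joins any two nodes, regardless of direction.

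Add a coordinate $x_0$ that the machine does not change, and let $D=\mathbb R^{\ell+1}$. Let $G_e\subset D\times\mathbb R$ be the polyhedral cone defined by $|x_0|\le s$ and, if $e$ has a test, by the corresponding inequality $2x_i\le s$ or $2x_i\ge s$. Finally, add a node $*$ and an edge $e_*=(*,q_0)$, not counted in $Q$ or $E$.

*Step* 2 (*the preference*). Form $\mathbb R^m$ by adjoining to the standard basis of $D$ the orthonormal vectors

$$
\mathbf c_q\ \ (q\in Q\cup\{*\}),\qquad\mathbf t_e\ \ (e\in E),\qquad\mathbf g.
$$

We write $c_q(y)$ and $t_e(y)$ for the corresponding coordinates, and $\mathbf x_0$ for the basis vector of the coordinate $x_0$. The symbol "cone" denotes the convex cone generated.

For $e=(q,q')\in E$, let $Z_e$ consist of the vectors

$$
\alpha\mathbf c_q+\alpha'\mathbf c_{q'}+\tau\mathbf t_e+\gamma\mathbf g+x
$$

such that

$$
|\tau|\le\alpha,\quad\alpha'\ge0,\quad\gamma\ge0,\quad\gamma(\alpha-|\tau|)=0,\quad(x,\alpha+\alpha')\in G_e.
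$$

Put $Z_{e_*}=\operatorname{cone}(\mathbf c_*,\mathbf c_{q_0})$, and let $Z$ be the union of all these sets. It is a nowhere dense finite union of rational polyhedral cones, independent of $\nu$. Define

$$
u(y)=-\min_{y'\in Z}\|y-y'\|_\infty.
$$

This function is continuous and piecewise linear, and $\mathcal L(0)=\mathbb R^m\setminus Z$.

The function $u$ has no local minimizer. Outside $Z$ it decreases under dilation, and every point of $Z$ is a limit of points outside $Z$. Together with continuity, this gives regularity. A piecewise linear function has finitely many Fréchet subdifferentials, all closed, and one of them contains $0$ only at a local minimizer. This proves (i).

*Step* 3 (*the cones $W_\nu$*). For $e=(q,q')\in E$, put

$$
V_e=\operatorname{span}\{\mathbf c_q,\mathbf c_{q'},\mathbf t_e\}+D,\qquad v_e=\mathbf c_{q'}-\mathbf c_q+d_e.
$$

Put also $V_{e_*}=\operatorname{span}\{\mathbf c_*,\mathbf c_{q_0}\}$ and $v_{e_*}=\mathbf c_{q_0}-\mathbf c_*$. Let $\mathbf n_e$ be the sum of the basis vectors orthogonal to $V_e$, and define

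$$
\Lambda_e\xi=\xi-\|\xi\|_\infty\mathbf n_e\qquad(\xi\in V_e).
$$

Write $q'\to q$ if $(q',q)\in E\cup\{e_*\}$. With $q'$ ranging over $Q\cup\{*\}$, set

$$
w_q=\mathbf g+\sum_{q'\to q}\mathbf c_{q'}-\sum_{q'\ne q,\ q'\not\to q}\mathbf c_{q'}\qquad(q\in Q\setminus\{q_h\}),
$$

$$
w_*=\mathbf g-\mathbf c_*+\sum_{q\in Q}\mathbf c_q.
$$

Let $W_\nu$ be the union of the rays through $w_*$ and the $w_q$, together with the cones

$$
\{\Lambda_e\xi:\xi\in V_e,\ \langle\xi,v_e\rangle\le0\},\qquad e\in E\cup\{e_*\}.
$$

Since $\Lambda_e$ is piecewise linear, (ii) holds.

We shall show that a closed cone $A\subset Z$ with

$$
W_\nu\cap(-N(A;0))=\{0\}\tag{12}
$$

exists if and only if $\nu\in\mathcal K$. By Corollary 3.3, the admissible indices then form $\mathbb N\setminus\mathcal K$, which proves (iii).

**Part 2** (when $A$ exists, the machine halts).

*Step* 1 (*forced motion along an edge*). By (12), every nonzero element of the closed cone

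$$
\{\xi\in V_e:-\Lambda_e\xi\in N(A;0)\}
$$

satisfies $\langle\xi,v_e\rangle>0$. By compactness, there is $\mu>0$ such that $\langle\xi,v_e\rangle\ge\mu|\xi|$ on these cones, for all edges. Put $\tilde v_e=v_e+\mu\mathbf x_0$ for $e\in E$, and $\tilde v_{e_*}=v_{e_*}$.

Consider the open sets

$$
U_e=\{c_q>|t_e|,\ c_{q'}>0\}\quad(e=(q,q')\in E),\qquad U_{e_*}=\{c_*>0\}.
$$

By construction, $Z\cap U_e\subset Z_e\cap V_e$. Let $y\in A\cap U_e$ and $\zeta\in\hat N(A;y)$, and let $\xi$ be the orthogonal projection of $-\zeta$ onto $V_e$. Near $y$, the set $A$ lies in $V_e$. Since $\zeta+\Lambda_e\xi$ is orthogonal to $V_e$, we get

$$
-\Lambda_e\xi\in\hat N(A;y)\subset N(A;0).
$$

It follows that $\langle\zeta,\tilde v_e\rangle=-\langle\xi,\tilde v_e\rangle\le0$. Thus Lemma 2.2 applies to $A$, $U_e$, and $\tilde v_e$.

*Step* 2 (*the initial configuration*). Since $-w_*\notin N(A;0)$, the functional $w_*$ is negative at some $y\in A$. Necessarily $c_*(y)>0$, so $y\in Z_{e_*}$. Step 1 gives $y+c_*(y)v_{e_*}\in A$. This vector is a positive multiple of $\mathbf c_{q_0}$, so $\mathbf c_{q_0}\in A$.

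*Step* 3 (*one instruction*). Suppose that $y=\mathbf c_q+x\in A$, where $x\in D$ and $q\in Q\setminus\{q_h\}$. We have $\langle w_q,y\rangle=0$ and $-w_q\notin\hat N(A;y)$. Hence there are $y_j\in A$ tending to $y$ with $\langle w_q,y_j\rangle<0$.

Along a subsequence, $c_{q'}(y_j)>0$ for a fixed $q'\ne q$ with $q'\not\to q$. Since also $c_q(y_j)>0$ for large $j$, the pair $e=(q,q')$ is an edge of $E$ and $y_j\in Z_e\cap U_e$. In particular, $y\in Z_e$, so $(x,1)\in G_e$.

By Step 1, $y_j+s_j\tilde v_e\in A$, where $s_j=c_q(y_j)-|t_e(y_j)|\to1$. Therefore

$$
\mathbf c_{q'}+x+d_e+\mu\mathbf x_0\in A.
$$

For integer counters, the condition $(x,1)\in G_e$ identifies $e$ as the edge taken by the machine. By induction, $A$ contains the configuration after $k$ steps, with $x_0=k\mu$. If this configuration is not halting, then $(x,1)\in G_e$ also gives $k\mu\le1$. So the machine halts.

**Part 3** (when the machine halts, $A$ exists).

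*Step* 1 (*a widening tube around the computation*). Let the run be $(q_k,x^k)$, $0\le k\le T$, with $q_T=q_h$, $x_0^k=0$, and edges $e_k=(q_k,q_{k+1})$. Put $\eta=1/(2T)$ and

$$
\Sigma_k=\{\mathbf c_{q_k}+x:x\in D,\ \|x-x^k\|_\infty\le k\eta\}.
$$

For $k<T$, define

$$
A_k=\operatorname{cone}(\Sigma_k+\mathbf t_{e_k},\ \Sigma_k-\mathbf t_{e_k},\ \Sigma_{k+1}),\qquad
A_k^\pm=\operatorname{cone}(\Sigma_k\pm\mathbf t_{e_k},\ \Sigma_{k+1},\ \mathbf g).
$$

The counters are integers, tests do not change them, and the radii are at most $1/2$. Hence $(x,1)\in G_{e_k}$ for all $x$ occurring in $\Sigma_k$ or $\Sigma_{k+1}$. Thus $A_k$ and $A_k^\pm$ lie in $Z_{e_k}$.

Let $A$ be the union of these polyhedral cones and $Z_{e_*}$. We call them the *pieces* of $A$.

Suppose that $0\ne w\in W_\nu$ and $-w\in N(A;0)$. The set $A$ has finitely many Fréchet normal cones, each closed, so $-w\in\hat N(A;y)$ for some $y\in A$. Therefore

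$$
\langle w,y\rangle=0,\qquad\langle w,\cdot\rangle\ge0\ \text{ on every piece containing }y.\tag{13}
$$

We exclude each possible form of $w$.

*Step* 2 (*$w=\Lambda_e\xi$ with $\xi\ne0$ and $\langle\xi,v_e\rangle\le0$*). Since $\langle w,\mathbf g\rangle<0$, the point $y$ lies in no $A_k^\pm$.

Suppose that $y\in A_k$. Then

$$
y=\alpha\sigma+\alpha'\sigma'+\tau\mathbf t_{e_k},\qquad\sigma\in\Sigma_k,\quad\sigma'\in\Sigma_{k+1},\quad\alpha'\ge0,\quad|\tau|<\alpha.
$$

The last inequality is strict because $y\notin A_k^\pm$. We may vary $\tau$ in both directions, so (13) gives $\langle w,\mathbf t_{e_k}\rangle=0$. This forces $e=e_k$. Condition (13) also gives $\langle w,\sigma\rangle=0$.

For $x\in D$ with $\|x\|_\infty\le\eta$, we have $\sigma+v_e+x\in\Sigma_{k+1}$. Hence

$$
0\le\langle\xi,v_e\rangle+\langle\xi,x\rangle
$$

for all such $x$. It follows that $\xi$ is orthogonal to $D$ and to $v_e$. It is also orthogonal to $\sigma$ and $\mathbf t_e$. Together these span $V_e$, so $\xi=0$, a contradiction.

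The remaining possibility is $y\in Z_{e_*}\setminus A_0$, in which case $c_*(y)>0$. By (13), $\langle w,\mathbf c_*\rangle=0$, which forces $e=e_*$. Then

$$
0\le\langle w,\mathbf c_{q_0}\rangle=\langle\xi,v_{e_*}\rangle\le0.
$$

Again $\xi=0$.

*Step* 3 (*$w$ is a positive multiple of $w_*$ or $w_q$*). The functional $w_*$ is negative at $\mathbf c_*$. So (13) would require $y\notin Z_{e_*}$, and in particular $y\ne0$. But $w_*$ is positive at all nonzero points of the other pieces. This excludes $w_*$.

Consider $w_q$. If $y=0$, then $y$ belongs to every piece. However, $w_q$ equals $-1$ at $\mathbf c_*$ when $q\ne q_0$, and equals $-1$ on $\Sigma_1$ when $q=q_0$. This contradicts (13).

If $y\ne0$, then by (13) it is a nonnegative combination of generators of one piece, on each of which $w_q$ vanishes. Such generators belong to $\Sigma_k$ or $\Sigma_k\pm\mathbf t_{e_k}$ for a single index $k$ with $q_k=q$. Since $q\ne q_h$, we have $k<T$ and $y\in A_k$. But $w_q$ equals $-1$ on $\Sigma_{k+1}\subset A_k$, again contradicting (13).

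Thus (12) holds, and the proof is complete. ∎

## 7. Appendix.

- *The enlarged inclusion of section* 4 *satisfies* (H).

  Its values are
  $$\tilde F_j(t,x,\theta)=\{(v,|v-\dot z_j(t)|):v\in F(t,x)\}.$$
  Measurability and closedness of the graph are inherited from $F$. If a point of this set lies within $R$ of $(\dot z_j(t),0)$, then $|v-\dot z(t)|\le R+|\dot z_j(t)-\dot z(t)|$. So, for large $j$, (2) holds at $(z_j,0)$ with radius $\varepsilon_0/2$, integrable function $2(k+\beta|\dot z_j-\dot z|)$, and constant $2\beta$.

- *Normals to the enlarged graph.*

  Let $(q,q^0,p,p^0)$ be a Fréchet normal to $\operatorname{Gr}\tilde F_j(t,\cdot)$ at a point above $(x,v)$. The graph is invariant in $\theta$, so $q^0=0$. Moreover, $(q,p)$ is a Fréchet subgradient at $(x,v)$ of the function equal to $-p^0|v'-\dot z_j(t)|$ for $(x',v')\in\operatorname{Gr}F(t,\cdot)$ and to $+\infty$ elsewhere. The sum rule gives
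  $$(q,p)\in N_t(x,v)+\{0\}\times|p^0|\mathbb B.$$
  Both conclusions pass to limiting normals. With $p^0=-\lambda_js_j$ and $\lambda_j\le1$, this gives (9).

- *Proof of Lemma* 2.2.

  Let $s_0$ be the largest number in $[0,T]$ such that $y+sv\in A$ for $0\le s\le s_0$. Suppose that $s_0<T$. For $s\geq s_0$ close to $s_0$, any point $c\in A$ nearest to $y+sv$ lies in $U$, and $y+sv-c\in\hat N(A;c)$. The upper right derivative of $s\mapsto d(y+sv,A)^2$ is therefore at most $2\langle y+sv-c,v\rangle\le0$. The distance remains zero beyond $s_0$, a contradiction. ∎
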